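\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\pc}{\overline{p_j}}
\newcommand{\pg}{\underline{p_j}}
\newcommand{\OPT}{C_{\max}^{*}}

\begin{document}

\title{Asymptotically optimal deterministic on-line scheduling of task graphs on hybrid platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the on-line execution of a precedence task graph on $m$ CPUs and $k\le m$ GPUs, with the makespan as objective.
A task is revealed when its predecessors have completed, and it can be neither preempted nor restarted.
Amaris et al.\ gave a $4\sqrt{m/k}$-competitive algorithm, and Canon et al.\ placed the best deterministic ratio between $\sqrt{m/k}$ and $2\sqrt{m/k}+1$.
We close this gap asymptotically.
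As $m/k$ tends to infinity, the best deterministic ratio is $(c_k+o(1))\sqrt{m/k}$, uniformly in $k$, for explicit constants $c_1=2$, $c_2\approx1.748$, $c_3\approx1.653,\dots$ that tend to $\sqrt2$.
The algorithm gives each GPU its own acceleration threshold and places every task as soon as it is revealed.
The lower bound holds even if the scheduler may postpone its decisions.
Both bounds extend to any fixed number of resource types.
For one GPU and $m\ge6$, we also give a randomized algorithm with ratio $\sqrt m+3$ against an oblivious adversary, which is asymptotically half of the deterministic optimum.
\end{abstract}

\section{Introduction}\label{sec:intro}

A typical computing node combines many general purpose cores (CPUs) with a few accelerators (GPUs).
The applications that run on it are often described as graphs of tasks, which a run-time system discovers during the execution.
For each task, the system has to decide whether it deserves one of the scarce GPUs, without knowing how much work depends on it.

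Amaris, Lucarelli, Mommessin and Trystram~\cite{Amaris} gave the first competitive algorithm for this problem, and Canon, Marchal, Simon and Vivien~\cite{Canon} determined the best deterministic ratio up to a factor of about two.
In this work we remove this factor for platforms where CPUs are much more numerous than GPUs.\\

\noindent\textbf{Underlying architecture.}\\
The platform has $m$ identical CPUs and $k$ identical GPUs, with $m\ge k\ge1$.
Tasks are sequential, and communication times are ignored.
No relation is assumed between the processing times of a task on the two types.\\

\noindent\textbf{Definitions and notations.}\\
The tasks are the vertices of a directed acyclic graph.
Task $T_j$ takes time $\pc>0$ on a CPU and $\pg>0$ on a GPU, and we call $\pc/\pg$ its \emph{acceleration}.
As in~\cite{Amaris}, one of the two times may be infinite.
A started task runs to completion on its processor.
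We write $C_j$ for the completion time of $T_j$, and $r_j$ for its \emph{ready time}, which is the largest completion time of a predecessor, or $0$ if there is none.
The makespan is $C_{\max}=\max_jC_j$, and $\OPT$ is the optimal off-line makespan.

An on-line scheduler learns $T_j$ and its two processing times at time $r_j$~\cite{Canon,Survey}.
At any instant, completions occur first, then tasks are revealed, and then the scheduler may start tasks.
It is $\rho$-competitive if $C_{\max}\le\rho\,\OPT$ on every instance.
In~\cite{Survey} the processor and the starting time of $T_j$ must be fixed at time $r_j$, while in~\cite{Canon} the decision may be postponed.
Our algorithms obey the first rule and our main lower bound allows the second, so the results hold in both models.

The answer is expressed with the increasing sequence
\begin{equation}\label{eq:x}
x_0=0,\qquad x_i\,(x_i-x_{i-1})=1\quad(i\ge1),
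\end{equation}
that is, $x_i=\frac12\bigl(x_{i-1}+\sqrt{x_{i-1}^2+4}\bigr)$.
Thus $x_1=1$ and $x_2$ is the golden ratio.
We set $c_k=2\sqrt k/x_k$.
Then $c_1=2$, $\sqrt2<c_k<2$ for $k\ge2$, and $c_k\to\sqrt2$ (Section~\ref{sec:prelim}).\\

\noindent\textbf{Contributions and outline.}\\
Let $\rho(m,k)$ be the infimum of the competitive ratios of deterministic algorithms.
Our main result, proved in Section~\ref{sec:alg}, is that for all $m\ge k\ge1$
\begin{equation}\label{eq:main}
\begin{split}
\rho(m,k)&\ \le\ c_k\sqrt{m/k}+\min\bigl\{\sqrt k,\ 3(m/k)^{1/6}\bigr\}+1,\\
\rho(m,k)&\ \ge\ \bigl(1-O(m^{-1/6})\bigr)\,c_k\sqrt{m/k},
\end{split}
\end{equation}
where the hidden constant is absolute.
The upper bound has a smaller leading constant than $2\sqrt{m/k}+1$ for every $k\ge2$.
The lower bound has a larger leading constant than $\sqrt{m/k}$ for every $k$.
In particular, the algorithm of~\cite{Canon} is asymptotically optimal with one GPU.
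In that case we show that randomization gives the ratio $\sqrt m+3$ against an oblivious adversary, for $m\ge6$.

The algorithm rests on one observation.
A task with moderate acceleration does little harm on a CPU if most GPUs are doing useful work in the meantime.
We therefore open some GPUs to almost as wide a range of tasks as the load allows, and keep the others for tasks of higher and higher acceleration.

Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:prelim} explains why tasks must be handled in the order in which they become ready, and collects the tools of the analysis.
Section~\ref{sec:Q} treats $Q$ types with $M$ processors in total, the smallest type having $k$ of them.
For fixed $Q\ge2$ and $M/k\to\infty$, the best deterministic ratio is $(c_k+o(1))\sqrt{M/k}$.
Section~\ref{sec:num} evaluates the guarantees on some concrete platforms, and Section~\ref{sec:concl} concludes.

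\section{Related work}\label{sec:related}

On identical processors, Graham's List Scheduling~\cite{Graham} works on-line and has ratio $2-1/m$.
Its analysis bounds the makespan by the average load plus the length of one path.
Our Lemma~\ref{lem:charge} is a weighted form of this argument.

In the off-line hybrid setting, Kedad-Sidhoum et al.~\cite{Kedad} obtained a $6$-approximation by rounding a linear program, and Amaris et al.~\cite{Amaris} extended it to the ratio $Q(Q+1)$ for $Q$ types.
For two types, the ratio was lowered to $3+2\sqrt2$ by Fagnon et al.~\cite{Fagnon}, who also gave a conditional lower bound of $3$.
It was then lowered to $5$ by Fagnon, Lucarelli and Rapine~\cite{FLR} and to $4.147$ by Chen~\cite{Chen}.
These algorithms need the whole graph.

In the on-line setting, Chen, Ye and Zhang~\cite{CYZ} gave constant ratios for independent tasks.
With precedence constraints, the algorithm ER-LS of~\cite{Amaris} has ratio $4\sqrt{m/k}$.
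It sends a task to a GPU if it would finish there early enough, and otherwise compares its acceleration with $\sqrt{m/k}$.
Canon et al.~\cite{Canon} showed that the second rule alone, which they call QA, has ratio at most $2\sqrt{m/k}+1$, and that no deterministic algorithm is better than $\sqrt{m/k}$.
They also considered more than two types.
To our knowledge, the two leading constants have not been improved since; see~\cite{Survey} and the recent account in~\cite{Chen}.

We use several ideas from earlier work.
The acceleration threshold comes from~\cite{CYZ,Amaris,Canon}, and the Earliest Finish Time rule is that of HEFT~\cite{HEFT}.
Making a resource more selective as it fills up is a familiar principle of on-line admission control~\cite{AAP}.
In the lower bound, the device of releasing a batch and attaching the future to its last finishing task is taken from~\cite{Canon}.
The way our adversary balances load against path length is an instance of Blackwell's approachability argument~\cite{Blackwell}.
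The new ingredients are the thresholds derived from~\eqref{eq:x}, their analysis, and the nested construction that shows them to be asymptotically optimal.

\section{Preliminaries}\label{sec:prelim}

The on-line model is described in~\cite{Amaris} more liberally than above: tasks may be presented in any topological order.
The analysis of ER-LS, however, uses Graham's inequality, which requires that a task never waits while a processor of its type is idle.
This holds if tasks are handled in the order of their ready times, which is the formulation adopted in~\cite{Survey}.
Our first theorem shows that some restriction of this kind is necessary for any guarantee of order $\sqrt{m/k}$.

\begin{theorem}\label{thm:order}
Suppose that the tasks are presented in an arbitrary topological order, and that the processor and the starting time of each task must be fixed when it is presented.
Then no deterministic algorithm has a ratio smaller than $m/k$.
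\end{theorem}

\begin{proof}
Consider a $\rho$-competitive algorithm and fix $0<\eta<1$.
For $\lambda$ a negative power of two, a \emph{$\lambda$-chain} consists of $1/\lambda$ repetitions of a GPU-only task of length $\eta\lambda$ followed by a CPU-only task of length $\lambda$.
We present $m$ such chains, one after the other.
Off-line, each chain can have its own CPU while one GPU serves all chains greedily, so $\OPT\le1+m\eta$.
The algorithm must therefore place all tasks within $[0,H]$, where $H=\rho(1+m\eta)$.

Fix sets $\Delta_1,\dots,\Delta_m$, each containing at least $2kH/\eta^2$ negative powers of two, such that $\lambda'\le\eta\lambda$ whenever $\lambda'\in\Delta_{i'}$, $\lambda\in\Delta_i$ and $i'<i$.
Just before chain $i$ is presented, call \emph{gap} a maximal idle interval of a GPU in $[0,H]$, and let $\nu(s)$ be the number of gaps of length at least $s$.
Some $\lambda\in\Delta_i$ satisfies $\nu(\eta\lambda)\le\eta/\lambda$, since otherwise
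\[
kH\ge\int_0^\infty\nu(s)\,ds\ge\sum_{\lambda\in\Delta_i}\frac{\eta\lambda}{2}\,\nu(\eta\lambda)>|\Delta_i|\,\frac{\eta^2}{2}\ge kH .
\]
Chain $i$ is a $\lambda$-chain for this value.

If a GPU task of this chain completes at time $t$, its \emph{shadow} is the interval $(t,t+\lambda)\subseteq[0,H]$ on the same GPU.
Discard the task if the gap that contains it ends before $t+\lambda$.
The GPU tasks of the chain complete more than $\lambda$ apart.
Hence their shadows are disjoint, and each gap contains at most one discarded task.
Such a gap has length at least $\eta\lambda$, so at most $\eta/\lambda$ tasks are discarded, and the remaining shadows have total length at least $1-\eta$.

Consider a remaining task that completes at time $t$.
A task of an earlier chain on the same GPU either starts at time $t+\lambda$ or later, or completes by time $t-\eta\lambda$.
In the second case its shadow ends by time $t$.
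In both cases the two shadows are disjoint.
Summing over the chains gives $m(1-\eta)\le kH$, and we let $\eta\to0$.
\end{proof}

From now on, tasks are revealed at their ready times.
To analyze a schedule, we give each processor a non-negative \emph{price}, and we denote by $\pi(t)$ the total price of the processors that are busy at time $t$.
The \emph{cost} $\kappa_j$ of $T_j$ is the price of its processor multiplied by its processing time there.
Its \emph{deficit} is
\[
\delta_j=\int_{r_j}^{C_j}\max\{0,1-\pi(t)\}\,dt .
\]

\begin{lemma}\label{lem:charge}
For every schedule and all prices, the graph has a path $\mathcal P$ such that $C_{\max}\le\sum_j\kappa_j+\sum_{T_j\in\mathcal P}\delta_j$.
\end{lemma}

\begin{proof}
Start from a last finishing task and move repeatedly to a last finishing predecessor.
The intervals $[r_j,C_j)$ of the tasks on this path partition $[0,C_{\max})$.
Integrate $1\le\pi(t)+\max\{0,1-\pi(t)\}$ and use $\int\pi=\sum_j\kappa_j$.
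\end{proof}

All our algorithms are of the following form, which we call \emph{restricted EFT}.
Each task has a non-empty set of \emph{eligible} processors.
When it is revealed, it is appended to the queue of the eligible processor on which it would complete first.
Each processor executes its queue in order and is idle only when the queue is empty.
Ties are broken arbitrarily.

\begin{lemma}\label{lem:eft}
In a restricted EFT schedule, if a processor is eligible for $T_j$ and would execute it in time $p$, then this processor is busy throughout $[r_j,C_j-p)$.
\end{lemma}

\begin{proof}
Let $t\ge r_j$ be the time at which the processor would finish the queue that it has when $T_j$ is handled.
All tasks in this queue are ready, so the processor is busy throughout $[r_j,t)$.
The EFT rule gives $C_j\le t+p$.
\end{proof}

We turn to the sequence~\eqref{eq:x}.
Squaring $x_{i-1}=x_i-1/x_i$ gives
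\begin{equation}\label{eq:sq}
x_i^2-x_{i-1}^2=2-1/x_i^2\in[1,2).
\end{equation}
Hence $k\le x_k^2\le2k-1$, and the first inequality is strict for $k\ge2$.
Moreover $x_k^2\ge2k-\sum_{i\le k}1/i$.
This proves the properties of $c_k$ stated in the introduction.

The prices of the GPUs will be proportional to the increments of this sequence, truncated so that no price is too large.

\begin{lemma}\label{lem:prices}
For every integer $k\ge1$ and every $\beta\ge1$, there are $y>0$ with $k\le y^2<2k$ and numbers $1/y^2=f_1\le\dots\le f_k$ of sum $1$, such that
\[
kf_k\le\beta,\qquad
f_u\,(f_u+\dots+f_k)\le\frac1{y^2}\quad(1\le u\le k),\qquad
\frac1y\le\frac1{x_k}+\frac1{\beta^2\sqrt k}.
\]
If $\beta=\sqrt k$ then $y=x_k$.
\end{lemma}

\begin{proof}
Let $n=\lceil k/\beta^2\rceil$, so that $1\le n\le k$.
Set $y_i=i/\sqrt n$ for $0\le i\le n$, and for $i>n$ define $y_i>0$ by $y_i(y_i-y_{i-1})=1$.
The increments $d_i=y_i-y_{i-1}$ are non-increasing and satisfy $d_iy_i\le1$, with equality for $i\ge n$.
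Let $y=y_k$ and $f_u=d_{k+1-u}/y$.
The $f_u$ are non-decreasing, their sum is $1$, and $f_1=1/y^2$.
Since $f_u+\dots+f_k=y_{k+1-u}/y$, the second inequality follows from $d_iy_i\le1$.

We have $y_n^2=n$, and~\eqref{eq:sq} holds for $y_i$ when $i>n$.
Thus $k\le y^2<2k$, and $kf_k=k/(y\sqrt n)\le\sqrt{k/n}\le\beta$.

Finally, $x_{\lceil n/2\rceil}^2\le n=y_n^2$, and the recurrence is increasing in the previous term.
Hence $y\ge x_{k-\lfloor n/2\rfloor}$, and~\eqref{eq:sq} gives $x_k^2-y^2\le2\lfloor n/2\rfloor\le2(n-1)\le2k/\beta^2$.
Therefore
\[
\frac1y-\frac1{x_k}=\frac{x_k^2-y^2}{x_ky\,(x_k+y)}\le\frac{2k/\beta^2}{2k^{3/2}}=\frac1{\beta^2\sqrt k}.
\]
If $\beta=\sqrt k$ then $n=1$ and the two sequences coincide.
\end{proof}

\section{Algorithms}\label{sec:alg}

We first give the deterministic algorithm and the matching lower bound, and then the randomized algorithm for one GPU.

\subsection{Deterministic setting}\label{ssec:det}

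Fix thresholds $1\le\theta_1\le\dots\le\theta_k$ whose sum $\Theta$ is at most $m$.
The algorithm GT-EFT (Graded Thresholds, Earliest Finish Time) is restricted EFT with the following two rules.
\begin{description}
\item[GPU rule:] GPU number $u$ is eligible for $T_j$ if $\pc\ge\theta_u\,\pg$.
\item[CPU rule:] All CPUs are eligible for $T_j$ if $\pc<\theta_k\,\pg$, and none otherwise.
\end{description}
With the CPU queues kept in a heap, a task is placed in time $O(k+\log m)$.

\begin{theorem}\label{thm:upper}
The competitive ratio of GT-EFT is at most
\[
1+\frac{m+k\theta_k}{\Theta}+\max_{1\le u\le k}\frac{(\theta_u-1)(\theta_u+\dots+\theta_k)}{\Theta}.
\]
\end{theorem}

\begin{proof}
Give each CPU the price $1/m$ and GPU $u$ the price $\theta_u/\Theta$.
Then $\pi(t)\ge1$ whenever all CPUs or all GPUs are busy.
We bound the two sums in Lemma~\ref{lem:charge}.\\

\noindent\textbf{Bounding the costs.}\\
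If $T_j$ runs on a CPU, then $\kappa_j=\pc/m\le\pc/\Theta$ and $\pc<\theta_k\pg$.
If it runs on GPU $u$, then $\kappa_j=\theta_u\pg/\Theta$ and $\theta_u\pg\le\pc$.
In both cases $\kappa_j\le\min\{\pc,\theta_k\pg\}/\Theta$.
An optimal schedule has load at most $m\OPT$ on the CPUs and at most $k\OPT$ on the GPUs, so
\[
\sum_j\kappa_j\le\frac{m+k\theta_k}{\Theta}\,\OPT .
\]

\noindent\textbf{Bounding the deficits.}\\
If all GPUs are eligible for $T_j$, then Lemma~\ref{lem:eft} gives $\pi\ge1$ on $[r_j,C_j-\pg)$.
Hence $\delta_j\le\pg=\min\{\pc,\pg\}$.

Otherwise the CPUs are eligible, and $\pi\ge1$ on $[r_j,C_j-\pc)$.
If $\pc\le\pg$, we again get $\delta_j\le\min\{\pc,\pg\}$.
If $\pc>\pg$, let $u$ be the first GPU that is not eligible, so that $\pc<\theta_u\pg$.
GPUs $1,\dots,u-1$ are busy throughout $[r_j,C_j-\pg)$, and on this interval $1-\pi\le(\theta_u+\dots+\theta_k)/\Theta$.
Therefore
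\[
\delta_j\le\pg+(\pc-\pg)\,\frac{\theta_u+\dots+\theta_k}{\Theta}
\le\pg\Bigl(1+\frac{(\theta_u-1)(\theta_u+\dots+\theta_k)}{\Theta}\Bigr).
\]
Along any path, the sum of the values $\min\{\pc,\pg\}$ is at most $\OPT$.
Lemma~\ref{lem:charge} now gives the stated ratio.
\end{proof}

If all thresholds are equal to $r=\sqrt{m/k}$, we recover the allocation of QA and the bound $2r+1$.
This choice can be improved whenever $m>k\ge2$.
Indeed, for small $t>0$, the thresholds $\theta_1=r-(k-1)t$ and $\theta_2=\dots=\theta_k=r+t$ give the bound $2r+1-t(k-1-1/r)$.
Lemma~\ref{lem:prices} provides a choice with the best leading term.

\begin{corollary}\label{cor:upper}
For all $m\ge k\ge1$, there are explicit thresholds for which GT-EFT has ratio at most
\[
\frac{2\sqrt m}{x_k}+\min\bigl\{\sqrt k,\ 3(m/k)^{1/6}\bigr\}+1 .
\]
\end{corollary}

\begin{proof}
If $m<2k$, equal thresholds suffice, because $2r\le\sqrt2\,r+1\le2\sqrt m/x_k+1$.
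If $m\ge2k$, apply Lemma~\ref{lem:prices} and set $\theta_u=\sqrt m\,yf_u$.
Since $y^2\le m$, we have $\theta_1=\sqrt m/y\ge1$ and $\Theta=\sqrt m\,y\le m$.
The bound of Theorem~\ref{thm:upper} is at most
\[
1+\frac{\sqrt m}{y}+kf_k+\sqrt m\,y\,\max_u f_u(f_u+\dots+f_k)\ \le\ \frac{2\sqrt m}{y}+\beta+1 .
\]
Take the better of $\beta=\sqrt k$ and $\beta=(m/k)^{1/6}$.
\end{proof}

The next theorem shows that the leading term $2\sqrt m/x_k=c_k\sqrt{m/k}$ cannot be improved.

\begin{theorem}\label{thm:lower}
Let $h\ge4$ be an integer, $m\ge512h^6$ and $1\le k\le m$.
Every deterministic on-line algorithm, even one that may postpone its decisions, has ratio at least
\[
\Bigl(1-\frac3h\Bigr)\frac{2\sqrt m}{x_k}.
\]
This holds already when every task has at most one predecessor.
\end{theorem}

The adversary offers tasks whose acceleration depends on the number of GPUs that are currently occupied.
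If the algorithm runs one of them on a CPU, the off-line schedule pays for it on its critical path, at GPU speed.
If it runs all of them on GPUs, the off-line schedule pays for them only in CPU load.
The difficulty is to prevent the algorithm from overlapping these two losses.
To this end, every batch is accompanied by a stream of much shorter tasks, built in the same way, which reacts whenever the occupation of the GPUs changes.

\begin{proof}
Fix an algorithm; we may assume that it completes every finite instance in finite time.
Set
\[
\varepsilon=1/h,\qquad N=8h^2,\qquad D=\lceil m/h\rceil,\qquad m'=m-D .
\]
Then $m'\ge(1-2/h)m\ge m/2\ge256h^6$.
The construction has a parameter $\sigma\in[\frac12\sqrt{m'},\,2\sqrt{m'}]$, and every such value satisfies
\begin{equation}\label{eq:param}
N\le\varepsilon\sigma,\qquad\sigma^2\le4m\le4hD .
\end{equation}
Let $z_u=\sigma x_{k-u}$ for $0\le u\le k$, and $a_u=\sigma/x_{k-u}$ for $0\le u<k$.
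By~\eqref{eq:x} we have $a_u=z_u-z_{u+1}$, and $a_u$ increases with $u$.
Together with $1\le x_{k-u}\le\sqrt{2m}$, this gives for $u<k$
\begin{equation}\label{eq:za}
\tfrac14\le a_u\le\sigma,\qquad a_uz_u=\sigma^2,\qquad z_u\ge g\,a_u+z_{u+g}\quad(0\le g\le k-u).
\end{equation}
Define integer time scales by $K_{D+1}=4m$ and, for $d=D,\dots,1$,
\[
P_d=9hK_{d+1},\qquad K_d=(N+16m+K_{d+1})\,P_d .
\]

\noindent\textbf{The phases.}\\
We define recursively a \emph{phase} $\Pi$ of level $d\in\{1,\dots,D+1\}$, together with its \emph{length} $L(\Pi)$ and its \emph{work} $W(\Pi)$.
A phase is launched either at time $0$ or at the completion of a task, its \emph{trigger}.
The tasks revealed at the launch have the trigger as their only predecessor, or no predecessor at time $0$.
Let $u=u(\Pi)$ be the number of GPUs that are executing, at the launch, a task that started earlier and is still unfinished.

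If $d=D+1$ or $u=k$, the phase consists of one task, a \emph{probe}, with CPU time $\infty$ and GPU time $1$.
The completion of the probe closes the phase.
We set $L(\Pi)=1$ and $W(\Pi)=0$.

Otherwise the phase proceeds as follows.
\begin{description}
\item[Step 1:] Reveal a \emph{batch} of $N$ tasks with CPU time $P_d$ and GPU time $P_d/a_u$.
At the same moment, launch a \emph{subphase} of level $d+1$ with the same trigger and the same $\sigma$.
\item[Step 2:] Each time a subphase closes, launch another one, triggered by the task that closed it.
Stop doing so once the lengths of the subphases add up to at least $P_d$, or a task of the batch has been started on a CPU.
\item[Step 3:] Wait until the last subphase has closed and the batch is complete.
Call \emph{key} one last finishing task of the batch.
The phase is closed by the key or by the task that closed the last subphase, whichever completes later (the key in case of a tie).
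\end{description}
The phase is \emph{fast} if its whole batch ran on GPUs, and \emph{slow} otherwise.
Let $\ell(\Pi)=0$ in the first case and $\ell(\Pi)=P_d/a_u$ in the second.
With sums over the subphases $\Pi'$, we set
\[
L(\Pi)=\ell(\Pi)+\sum L(\Pi'),\qquad W(\Pi)=NP_d+\sum W(\Pi').
\]
Every phase has length at least $1$, so there are at most $P_d$ subphases.
In particular, a phase contains finitely many tasks.
Since $\ell(\Pi)\le4P_d$, downward induction on $d$ shows that every phase of level $d$ satisfies
\begin{equation}\label{eq:K}
W(\Pi)+4mL(\Pi)\le K_d .
\end{equation}

\noindent\textbf{Bounding the duration of a phase.}\\
Let $I(\Pi)$ be the closed time interval from the launch of $\Pi$ to its closing, and $|\Pi|>0$ its duration.
When $\Pi$ is launched, every unfinished task revealed before it belongs to the batch of an enclosing phase.
Call $\Pi$ \emph{calm} if no task of these batches starts or completes in $I(\Pi)$.
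In a calm phase, exactly $u(\Pi)$ GPUs are occupied by such tasks throughout.
Hence $u(\Pi)<k$, because otherwise $\Pi$ would be a probe that finds no GPU.
Let
\[
v_d=\min\{\sigma^2-N\sigma,\ 4h(D+1-d)\}.
\]
By~\eqref{eq:param} we have $0\le v_d\le4m$, $v_{D+1}=0$, $v_d\le v_{d+1}+4h$ and $v_1\ge(1-\varepsilon)\sigma^2$.

\begin{proposition}\label{prop:phase}
Every calm phase $\Pi$ of level $d$ satisfies
\[
z_{u(\Pi)}\,|\Pi|\ \ge\ (1-\varepsilon)W(\Pi)+v_dL(\Pi).
\]
\end{proposition}

\begin{proof}
We use downward induction on $d$.
For $d=D+1$ the right-hand side is $0$.
Let $d\le D$ and $u=u(\Pi)$.
Since $u<k$, the phase has a batch.

Call a subphase $\Pi'$ \emph{good} if no task of this batch starts or completes in $I(\Pi')$.
There are $2N$ such events and each lies in at most two of the intervals, so at most $4N$ subphases are not good.
Let $g(t)\le k-u$ be the number of GPUs that execute a task of the batch at time $t$.
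A good subphase $\Pi'$ is calm, and $u(\Pi')=u+g(t)$ for all $t\in I(\Pi')$.
We claim that
\begin{equation}\label{eq:step}
z_u|\Pi|\ \ge\ NP_d+v_d\,\ell(\Pi)+\sum_{\Pi'\text{ good}}z_{u(\Pi')}|\Pi'| .
\end{equation}

If $\Pi$ is fast, integrate the inequality $z_u\ge g(t)a_u+z_{u+g(t)}$ of~\eqref{eq:za} over $I(\Pi)$.
The first term contributes $a_u\cdot NP_d/a_u=NP_d$.
The second is non-negative and equals $z_{u(\Pi')}$ during each good subphase $\Pi'$.
This proves~\eqref{eq:step}.

If $\Pi$ is slow, let $t_0$ be the first time at which a task of the batch starts on a CPU.
No subphase is launched after $t_0$, so every good subphase closes before $t_0$.
Since $[t_0,t_0+P_d]\subseteq I(\Pi)$, we get $|\Pi|\ge P_d+\sum_{\text{good}}|\Pi'|$.
Moreover $z_u\ge z_{u(\Pi')}$ for good $\Pi'$, and by~\eqref{eq:za}
\[
z_uP_d=\sigma^2\ell(\Pi)\ge(v_d+N\sigma)\,\ell(\Pi)\ge v_d\,\ell(\Pi)+Na_u\ell(\Pi)=v_d\,\ell(\Pi)+NP_d .
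\]
This proves~\eqref{eq:step} in the second case.

Now apply the induction hypothesis to the good subphases.
For each of the others, \eqref{eq:K} gives $(1-\varepsilon)W(\Pi')+v_{d+1}L(\Pi')\le K_{d+1}$.
Writing $\Lambda$ for the total length of all subphases, we obtain
\[
z_u|\Pi|\ge(1-\varepsilon)W(\Pi)+v_d\,\ell(\Pi)+v_{d+1}\Lambda+\bigl(\varepsilon NP_d-4NK_{d+1}\bigr).
\]
The last bracket equals $40h^2K_{d+1}$.
By Step~2, $\Lambda\le P_d+K_{d+1}\le10hK_{d+1}$, so the bracket is at least $4h\Lambda$.
Since $v_{d+1}+4h\ge v_d$, the proposition follows.
\end{proof}

The instance consists of $n$ consecutive phases $\Pi_1,\dots,\Pi_n$ of level $1$.
The first is launched at time $0$, and each of the others is triggered by the task that closes the previous one.
Phase $\Pi_i$ uses a parameter $\sigma_i$, chosen below from the outcome of the earlier phases.
Every task is revealed exactly at its ready time and the algorithm is deterministic, so it behaves in the same way on the resulting fixed instance.

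Write $L_i=L(\Pi_i)$, $A_i=W(\Pi_i)/m'$ and $S_i=L_1+\dots+L_i$.
Each $\Pi_i$ is calm with $u=0$.
Dividing the inequality of Proposition~\ref{prop:phase} by $\sigma_i$ gives
\begin{equation}\label{eq:top}
x_k|\Pi_i|\ \ge\ (1-\varepsilon)\Bigl(\sigma_iL_i+\frac{m'}{\sigma_i}A_i\Bigr).
\end{equation}

\noindent\textbf{Bounding the optimal makespan.}\\
Define the \emph{backlog} by $b_0=0$ and $b_i=\max\{0,\,b_{i-1}+A_i-L_i\}$.

\begin{proposition}\label{prop:opt}
$\OPT\le S_n+b_n+3K_1$.
\end{proposition}

\begin{proof}
We give each phase $\Pi$ a time window of length $L(\Pi)$.
The window of $\Pi_i$ is $[S_{i-1},S_i]$.
The window of a phase with a batch is divided into the windows of its subphases, in order, followed by a final part of length $\ell(\Pi)$.

One GPU executes each probe in its window, and the key of each slow phase in the final part of its window.
These intervals do not overlap.
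The key of a fast phase of level $d$ is executed on CPU number $d$, at the beginning of its window.
It fits, because in a fast phase Step~2 stops only when the subphases have total length at least $P_d$.
Windows of the same level do not overlap, so the first $D$ CPUs suffice.

A phase is always closed by a probe or a key, and this task completes within the window of the phase.
Hence the trigger of every phase is complete when the window of that phase begins.
All probes and keys are thus feasibly scheduled by time $S_n$.

The remaining tasks have no successors.
Those of $\Pi_i$ are ready by time $S_i$, have total CPU time at most $m'A_i$, and each takes time at most $P_1\le K_1$.
Release them at time $S_i$ and apply List Scheduling on the other $m'$ CPUs.
Let $s$ be the starting time of any of these tasks, and let $t\le s$ be minimal such that all $m'$ CPUs are busy throughout $[t,s)$.
Every task released before $t$ has started before $t$, and so completes by $t+K_1$.
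Let $i$ be the first index with $S_i\ge t$; it exists because our task starts at $s\ge t$.
Then $s\le S_i+K_1+A_i+\dots+A_n$.
Since $b_n\ge\sum_{j>i}(A_j-L_j)$ and $A_i\le K_1$, we get $s\le S_n+b_n+2K_1$.
\end{proof}

\noindent\textbf{Choosing the parameters.}\\
Let $B=K_1\sqrt n$, and set
\[
\omega_i=\min\{1,\ b_{i-1}/B\},\qquad\sigma_i=\sqrt{m'}\,\max\{2(1-\omega_i),\ \tfrac12\}.
\]
This value lies in the allowed range, and $\sigma_i\ge2\sqrt{m'}(1-\omega_i)$.
We also have $m'/\sigma_i\ge2\sqrt{m'}\,\omega_i$, because $4\omega_i(1-\omega_i)\le1$ and $\omega_i\le1$.
Summing~\eqref{eq:top} over $i$ yields
\begin{equation}\label{eq:sum}
x_kC_{\max}\ \ge\ 2(1-\varepsilon)\sqrt{m'}\,\Bigl(S_n+\sum_{i=1}^n\omega_i(A_i-L_i)\Bigr).
\end{equation}
Let $\varphi(b)$ be $0$ for $b\le0$, $b^2/(2B)$ for $0\le b\le B$, and $b-B/2$ for $b\ge B$.
Its derivative is $(1/B)$-Lipschitz and equals $\omega_i$ at $b_{i-1}$.
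As $|A_i-L_i|\le K_1$, we have
\[
\varphi(b_i)=\varphi(b_{i-1}+A_i-L_i)\le\varphi(b_{i-1})+\omega_i(A_i-L_i)+\frac{K_1^2}{2B}.
\]
Summing and using $\varphi(b_n)\ge b_n-B/2$, we find $\sum_i\omega_i(A_i-L_i)\ge b_n-K_1\sqrt n$.
With~\eqref{eq:sum} and Proposition~\ref{prop:opt}, this gives, for $n\ge K_1^2$,
\[
\frac{C_{\max}}{\OPT}\ \ge\ \frac{2(1-\varepsilon)\sqrt{m'}}{x_k}\cdot\frac{S_n+b_n-K_1\sqrt n}{S_n+b_n+3K_1}.
\]
The constant $K_1$ does not depend on $n$, and $S_n\ge n$, so the last fraction tends to $1$ as $n\to\infty$.
Finally, $(1-\varepsilon)\sqrt{m'}\ge(1-1/h)(1-2/h)\sqrt m\ge(1-3/h)\sqrt m$.
\end{proof}

The infinite CPU time of the probes is only a convenience.
For fixed $n$, the number of tasks and their GPU times are bounded independently of the algorithm.
One may therefore use a large enough finite CPU time, and stop revealing tasks if a probe is ever started on a CPU.

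Taking $h=\lfloor(m/512)^{1/6}\rfloor$ for large $m$, Theorem~\ref{thm:lower} and Corollary~\ref{cor:upper} give~\eqref{eq:main}, and hence the following.

\begin{corollary}\label{cor:tight}
As $m/k\to\infty$, we have $\rho(m,k)=(c_k+o(1))\sqrt{m/k}$, uniformly in $k$.
\end{corollary}

\subsection{Randomized setting with one GPU}\label{ssec:rand}

With one GPU there is only one threshold, and no deterministic algorithm improves on the leading term $2\sqrt m$.
Drawing the threshold at random halves this term.

\begin{theorem}\label{thm:rand}
Let $k=1$ and $m\ge6$, and run GT-EFT with $\theta_1$ drawn once, uniformly from $[1,1+2\sqrt m]$.
On every instance fixed in advance, $\mathbb E[C_{\max}]\le(\sqrt m+3)\,\OPT$.
\end{theorem}

\begin{proof}
Since $m\ge6$, we have $\theta_1\le m$.
Each CPU has price $1/m$ and the GPU has price $1$.
Let $p_j$ be the processing time of $T_j$ in the algorithm, and $p_j^*$ its processing time in a fixed optimal schedule.
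Lemma~\ref{lem:eft} gives $\delta_j\le p_j$, so by Lemma~\ref{lem:charge}
\[
C_{\max}\le\OPT+\sum_j\bigl(\kappa_j+\max\{0,p_j-p_j^*\}\bigr).
\]

Suppose that the optimal schedule runs $T_j$ on a CPU.
Then $p_j\le p_j^*$, because $\theta_1\ge1$.
The task goes to the GPU with probability at most $(\pc/\pg)/(2\sqrt m)$, so $\mathbb E[\kappa_j]\le\pc/m+\pc/(2\sqrt m)$.
These tasks contribute at most $(1+\sqrt m/2)\,\OPT$ in expectation.

Suppose now that it runs $T_j$ on the GPU.
Then $\kappa_j\le\pg$, because $\theta_1\le m$.
Let $s=\pc/\pg-1$.
The inequality $p_j>p_j^*$ is possible only if $0<s<2\sqrt m$, and then
\[
\mathbb E\bigl[\max\{0,p_j-p_j^*\}\bigr]=\pg\,s\Bigl(1-\frac{s}{2\sqrt m}\Bigr)\le\frac{\sqrt m}{2}\,\pg .
\]
The GPU times of these tasks add up to at most $\OPT$, so they also contribute at most $(1+\sqrt m/2)\,\OPT$.
\end{proof}

\section{Generalization to $Q$ Resource Types}\label{sec:Q}

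Suppose that there are $Q\ge2$ types, that type $q$ has $m_q$ processors, and that $T_j$ takes time $p_{j,q}$ on this type.
Let $M=\sum_qm_q$ and $k=\min_qm_q$.

Fix $\beta\ge1$ and apply Lemma~\ref{lem:prices} to each $m_q$.
This gives a number $y^{(q)}$ and prices $f_{q,1}\le\dots\le f_{q,m_q}$ for the processors of type $q$.
Define
\[
y=\min_qy^{(q)},\qquad w=\frac1{y\sqrt M},\qquad w_q=\max\{w,f_{q,m_q}\},\qquad V_j=\min_qw_q\,p_{j,q}.
\]
We view $V_j$ as the budget of $T_j$.
The algorithm QGT-EFT is restricted EFT in which processor $i$ of type $q$ is eligible for $T_j$ if $f_{q,i}\,p_{j,q}\le V_j$.
If the minimum defining $V_j$ is attained at type $q^*$, then all processors of type $q^*$ are eligible, so the algorithm is well defined.

\begin{theorem}\label{thm:Q}
With $\beta=(M/k)^{1/6}$, QGT-EFT has ratio at most
\[
c_k\sqrt{M/k}+(Q+2)(M/k)^{1/6}+1 .
\]
With $\beta=1$, it has ratio at most $2\sqrt{M/k}+Q+1$.
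For fixed $Q$ and $M/k\to\infty$, the best deterministic ratio is $(c_k+o(1))\sqrt{M/k}$.
\end{theorem}

\begin{proof}
By the eligibility rule, $\kappa_j\le V_j$.
Bounding each $V_j$ by means of the type of $T_j$ in an optimal schedule, we get
\[
\sum_j\kappa_j\le\sum_qm_qw_q\,\OPT\le(wM+Q\beta)\,\OPT=\Bigl(\frac{\sqrt M}{y}+Q\beta\Bigr)\OPT .
\]

Consider a task $T_j$, a type $q^*$ as above, and a type $q$ on which $T_j$ is fastest.
The prices of each type add up to $1$, so Lemma~\ref{lem:eft} gives $\pi\ge1$ on $[r_j,C_j-p_{j,q^*})$.
If all processors of type $q$ are eligible, then in the same way $\delta_j\le p_{j,q}$.
Otherwise let $u$ be the first one that is not, so that $f_{q,u}\,p_{j,q}>V_j\ge w\,p_{j,q^*}$.
The first $u-1$ processors of type $q$ are busy throughout $[r_j,C_j-p_{j,q})$.
Hence
\[
\delta_j\le p_{j,q}+p_{j,q^*}\sum_{i\ge u}f_{q,i}
\le p_{j,q}\Bigl(1+\frac1{wy^2}\Bigr)=p_{j,q}\Bigl(1+\frac{\sqrt M}{y}\Bigr).
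\]
By Lemma~\ref{lem:charge}, the ratio is at most $2\sqrt M/y+Q\beta+1$.
Since $m_q\ge k$ for all $q$, Lemma~\ref{lem:prices} gives both $1/y\le1/x_k+1/(\beta^2\sqrt k)$ and $y\ge\sqrt k$.
These yield the two upper bounds.

For the lower bound, treat a smallest type as the GPUs, and give each task the same processing time on all other types.
Theorem~\ref{thm:lower} then applies with $m=M-k$, and $(M-k)/M\to1$.
\end{proof}

\section{Numerical values}\label{sec:num}

Table~\ref{tab:ck} lists some of the optimal leading constants.
For each $k$, the earlier bounds only placed this constant between $1$ and $2$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
$k$ & 1 & 2 & 3 & 4 & 8 & $\to\infty$\\
\midrule
$c_k$ & 2 & 1.748 & 1.653 & 1.603 & 1.520 & 1.414\\
\bottomrule
\end{tabular}
\caption{The constants $c_k$, rounded to three decimals.}\label{tab:ck}
\end{table}

The lower bound of Theorem~\ref{thm:lower} is informative only for very large $m$.
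Theorem~\ref{thm:upper}, in contrast, already improves the known guarantees at realistic sizes.
Table~\ref{tab:plat} evaluates it on four of the configurations used in~\cite{Amaris}, with integer thresholds that we have not tried to optimize fully.
These numbers are worst-case guarantees, not measurements.

\begin{table}[ht]
\centering
\begin{tabular}{ccccl}
\toprule
$(m,k)$ & $4\sqrt{m/k}$ & $2\sqrt{m/k}+1$ & GT-EFT & Thresholds\\
\midrule
$(32,2)$ & 16 & 9 & 8.40 & $4,6$\\
$(128,2)$ & 32 & 17 & 15.45 & $7,11$\\
$(128,4)$ & 22.63 & 12.32 & 11.20 & $5,6,7,8$\\
$(128,8)$ & 16 & 9 & 8.30 & $4,4,4,5,6,6,6,6$\\
\bottomrule
\end{tabular}
\caption{Guarantees of ER-LS, QA and GT-EFT, rounded up.}\label{tab:plat}
\end{table}

\section{Conclusions}\label{sec:concl}

We determined the leading term of the best deterministic competitive ratio for task graphs revealed at their ready times, when one type of processor is scarce and tasks cannot be interrupted.
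It is attained by the Earliest Finish Time rule once each GPU is given its own threshold.
Postponing decisions does not improve this term, and for a fixed number of types it depends only on the total number of processors and on the size of the smallest type.

The lower-order terms in~\eqref{eq:main} do not match, so the exact ratio on small platforms remains open.
Our lower bound does not cover schedulers that may abort and restart a task.
Nor does it cover randomized schedulers, which are asymptotically better for one GPU by Theorem~\ref{thm:rand}.
Finding the optimal constants in these two settings is a natural next step.

\end{document}
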